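# At most one static memory is stabilized by noise-induced rehearsal in linear networks with monotone Hebbian STDP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural noise, acting through spike-timing dependent plasticity (STDP), has been proposed to protect unused memories from synaptic decay. The proposal rests on an equation for the strength of one pattern in a symmetric weight matrix. Do the memories survive when the weights are free to become asymmetric? We answer this question in the underlying model: a linearized network with isotropic white noise and slow, unconstrained, linearly decaying weights. For every integrable STDP window, we prove that all equilibrium weight matrices are normal, and we compute the entire spectrum that determines their stability. If the window is Hebbian and its depression does not grow with the lag, a stable equilibrium holds at most one static pattern, whatever the network size, noise level or learning rate. Delayed depression can hold many patterns, but no two with loop gain above 2/3. Both bounds are sharp. With the timing of a monotone window reversed, asymmetry decays along every trajectory, and stability no longer depends on the number of patterns. Finally, an explicit Hebbian exponential window maintains any number of oscillatory memories that fit in the network.

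## Introduction

Memories last much longer than the synaptic changes thought to encode them. One explanation is that the network revisits its memories and relearns them (Shaham et al., 2022). Wei and Koulakov (2012) proposed a mechanism that needs no such visits. Noise passing through recurrent connections fluctuates most along the stored patterns, and STDP writes these fluctuations back into the weights. For a window with both potentiation and depression, they found that the strength of a pattern can have two stable values. Because orthogonal patterns obey independent copies of the same equation, they concluded that many can be maintained at once.

That calculation restricts the weights to sums of symmetric projectors. On such matrices, activity is reversible in time, so the calculation cannot distinguish a window from its mirror image. Yet the order of spikes is what defines STDP. We therefore ask which weight matrices noise can maintain when every synapse may vary, and how many patterns they contain.

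Hebbian STDP is known to oppose reciprocal connections (Abbott and Nelson, 2000). The closest analysis is that of Kozloski and Cecchi (2010), who wrote the averaged rule for a noisy linear network in terms of the Lyapunov equation. For an exactly antisymmetric exponential window without decay, they observed that small asymmetries are amplified. This does not settle our question. Such a window performs no rehearsal on symmetric weights, and once decay is included, it might be strong enough to suppress asymmetry. Galtier and Wainrib (2012) justified averaging for related models and expanded the equilibrium in a weakly connected regime. Rehearsal depends on several equilibria coexisting at strong coupling.

Here, we classify the equilibria for an arbitrary window and at arbitrary coupling. We then show that, for monotone Hebbian windows, decay can never be strong enough. The depression needed to create a memory state also makes two such memories unstable. We also prove that the mechanism works for reversed windows, and that Hebbian windows can maintain oscillatory memories of the type introduced by Susman et al. (2019).

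## Results

**The full weight matrix obeys a closed equation.** Let $W$ be a real $n\times n$ weight matrix, let $g$ be the neuronal gain, and put $L=I-gW$. The network is stable when all eigenvalues of $L$ have positive real part. We denote this set of matrices by $\mathcal D$. Under unit white noise, the activity correlation at lag $s\ge0$ is

$$C(s)=e^{-sL}\Sigma,\qquad L\Sigma+\Sigma L^T=I. \tag{1}$$

A *window* is a pair of real integrable functions on $(0,\infty)$. The lobe $K_+(s)$ applies when presynaptic activity leads by $s$, and $K_-(s)$ applies when it lags by $s$. The averaged rule with decay is

$$\dot L=I-L-\Phi,\qquad \Phi=\int_0^\infty\left[K_+(s)C(s)+K_-(s)C(s)^T\right]ds. \tag{2}$$

Lags are measured in units of the neuronal time constant $\tau$, and the time $t$ in units of the synaptic lifetime $\tau_0$. The noise level and learning rate are absorbed into $K_\pm$ (see Methods).

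We call a window *Hebbian* if $K_+\ge0\ge K_-$. Its depression is *monotone* if $|K_-|$ is nonincreasing. The standard example is the *exponential Hebbian window*

$$K_+(s)=ae^{-\alpha s},\qquad K_-(s)=-be^{-\beta s},\qquad a,b,\alpha,\beta>0. \tag{3}$$

An eigenvalue $z$ of $L$ describes a mode with *loop gain* $1-\operatorname{Re}z$. Real eigenvalues describe static modes, and conjugate pairs describe rotating planes. We write $\|\cdot\|$ for the Frobenius norm and $k_\pm(z)=\int_0^\infty K_\pm(s)e^{-zs}ds$.

**Noise can maintain only normal weight matrices.** Equation (2) has $n^2$ coupled unknowns. Nevertheless, its equilibria are determined by one equation in the complex plane.

**Theorem 1.** *For every window, every solution of (2) satisfies*

$$\|LL^T-L^TL\|\le4\,\|L\|_{\rm op}\,\|\dot L\|. \tag{4}$$

*The equilibria are exactly the normal matrices in $\mathcal D$ whose eigenvalues all solve*

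$$(z+\bar z)(1-z)=k_+(z)+k_-(\bar z). \tag{5}$$

Feedforward chains and other non-normal circuits, which can carry short-term memory (Ganguli et al., 2008; Goldman, 2009), are thus never at rest under this rule. The bound (4) on how fast they must change does not involve the window.

The real solutions of (5) are the positive roots of

$$h(\lambda)=k_+(\lambda)+k_-(\lambda)-2\lambda(1-\lambda). \tag{6}$$

The single-pattern equation of Wei and Koulakov is $\dot\lambda=-h(\lambda)/2\lambda$. When $h$ has positive roots, we call the largest one, $\lambda_0$, the *background level*. It is their low state. A *static pattern* is a real mode at any other level, and their high state is such a level.

**Stability is decided by pairs of modes.** Define

$$F(z)=z-z^2-k_+(z),\qquad G(z)=z-k_-(z).$$

We write $F[z,w]=(F(z)-F(w))/(z-w)$, with $F[z,z]=F'(z)$, and similarly for other functions. Three growth rates will appear:

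$$\sigma(\lambda)=-\frac{h'(\lambda)}{2\lambda},\qquad \rho(z,w)=\frac{2\operatorname{Re}F[z,\bar w]}{z+w}-1, \tag{7}$$

$$\eta(\lambda,\mu)=-1+\frac1{\lambda+\mu}\int_0^\infty\left[K_+(s)-K_-(s)\right]\frac{e^{-\lambda s}-e^{-\mu s}}{\mu-\lambda}\,ds. \tag{8}$$

For $\lambda=\mu$, the last fraction means $se^{-\lambda s}$.

**Theorem 2.** *For any window, let $L$ be an equilibrium with eigenvalues $z_1,\dots,z_n$. The $n^2$ eigenvalues of the Jacobian of (2) are as follows.*

*(i) Each $j$ contributes $\sigma(z_j)$ if $z_j$ is real, and $\rho(z_j,z_j)$ otherwise.*

*(ii) Each pair $j<l$ with $z_l\ne\bar z_j$ contributes $0$ and $\rho(z_j,z_l)$. If both modes are real, the latter equals $\eta(z_j,z_l)$.*

*(iii) Each pair $j<l$ with $z_j=z$ and $z_l=\bar z$ contributes two eigenvalues with sum $\rho(z,\bar z)$ and product*

$$\frac{|F'(z)-\bar z|^2-|G'(z)-\bar z|^2}{(z+\bar z)^2}. \tag{9}$$

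*If $z=\lambda$ is real, they are $\sigma(\lambda)$ and $\eta(\lambda,\lambda)$.*

The zeros in (ii) correspond to rotations $L\mapsto OLO^T$, which carry equilibria to equilibria. We call an equilibrium *stable* if all the other eigenvalues have negative real part. Nearby solutions then converge to a slightly rotated copy of it. We call it *unstable* if some eigenvalue has positive real part.

The single-pattern equation sees only $\sigma$. The rate $\eta$ governs asymmetric coupling between two patterns, or between a pattern and the background.

**Hebbian STDP with monotone depression holds at most one static pattern.** This is our main result.

**Theorem 3.** *Let the window be Hebbian with monotone depression. At every equilibrium that is not unstable, all real eigenvalues, with at most one exception counted with multiplicity, equal $\lambda_0$. Outside a set of initial weights of measure zero, every solution that converges in $\mathcal D$ has a limit with this property.*

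*The bound is attained. For every $0<\varepsilon<1/15$, there is an exponential Hebbian window that has, for every $n\ge2$, a stable equilibrium with one pattern of gain $1-\varepsilon$ on a background of gain $\varepsilon$.*

The reason is a conflict between two roles of depression. A stable memory level can coexist with the background only if $h$ fails to be convex between them, and only depression can bend $h$ in this way. However, monotone depression that bends $h$ sufficiently also makes $\eta$ positive.

The instability is fast for strong memories. If $p$ patterns share a level $\lambda$ with $\sigma(\lambda)\le0$, then $p(p-1)/2$ antisymmetric perturbations have growth rate at least $1/\lambda-3$.

As an illustration, take the parameters in Figure 4 of Wei and Koulakov with Hebbian timing. We set $g=1$, since the caption does not specify it. The memory state then has gain about $0.966$. Asymmetry between two such patterns grows at a rate of about $400/\tau_0$. Even a single pattern is unstable to coupling with the background, at a rate of about $1.8/\tau_0$. For $n\ge2$, the only equilibrium that is not unstable is the blank state $L=\lambda_0I$.

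**Delayed depression can hold many patterns, but only weak ones.** Monotonicity cannot be dropped from Theorem 3. Without it, a limit on strength remains.

**Theorem 4.** *Let $K_+\ge0$, and let $K_-$ be arbitrary. At an equilibrium that is not unstable, the gains of any two static modes sum to at most $4/3$. In particular, at most one static mode has gain above $2/3$.*

*Conversely, for every $\lambda\in(1/3,1/2)$, there are a Hebbian window and a level $\mu>\lambda$ such that every symmetric matrix with eigenvalues in $\{\lambda,\mu\}$ is a stable equilibrium.*

Thus, any gain between $1/2$ and $2/3$ can be shared by arbitrarily many patterns. A mode of gain $2/3$ fluctuates with only three times the variance of an uncoupled neuron.

**Reversed windows remove asymmetry and allow any number of patterns.** We call a window *reversed* if $K_--K_+$ is nonnegative and nonincreasing. Exchanging the two lobes of (3) gives a reversed window with the same function $h$.

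**Theorem 5.** *Let the window be reversed.*

*(a) Every solution satisfies $\|L(t)-L(t)^T\|\le e^{-t}\|L(0)-L(0)^T\|$ for as long as it exists.*

*(b) If the real parts of the eigenvalues stay bounded away from zero along a solution, then it exists for all $t\ge0$ and converges to a symmetric equilibrium.*

*(c) An equilibrium is stable if and only if $h'>0$ at each of its eigenvalues, whatever their multiplicities.*

For these windows, the single-pattern criterion is therefore exact, and any number $p\le n$ of orthogonal patterns can occupy a stable memory level.

**Hebbian STDP can maintain rotating memories.** Theorem 3 restricts only the real eigenvalues. The remaining possibility is realized.

**Theorem 6.** *(a) For every exponential Hebbian window, each rotating plane of an equilibrium that is not unstable has gain below $4/5$. Hence at most one mode of any kind has gain $4/5$ or more.*

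*(b) Take $\alpha=1$, $\beta=1/5$, $a=72/25$ and $b=216/125$ in (3). For any $0\le p\le n/2$ and any orthonormal vectors $u_1,v_1,\dots,u_p,v_p$, the weights*

$$gW=\sum_{r=1}^p\left[\frac25\left(u_ru_r^T+v_rv_r^T\right)+\frac{\sqrt{56}}5\left(u_rv_r^T-v_ru_r^T\right)\right] \tag{10}$$

*form a stable equilibrium.*

For $\tau=20$ ms, this window has a potentiation time constant of 20 ms and a depression time constant of 100 ms. The stored subspace resonates, while directions orthogonal to it stay blank.

## Discussion

A window and its mirror image give identical dynamics on symmetric weights. For a bistable exponential window, one orientation holds at most one static pattern and the other holds up to $n$.

Both orientations occur in Wei and Koulakov (2012). Their text describes potentiation when the presynaptic spike comes first. In their equation (7), however, $W_{ij}$ is the synapse from $j$ to $i$, and their equations (9) and (10) assign potentiation to the case in which $i$ is active first. The difference has no effect on their calculation. Theorem 5 supports their conclusion for the rule as written, and Theorem 3 excludes it for the rule as described. Reversed timing has been observed in a cerebellum-like structure and in the striatum (Bell et al., 1997; Fino et al., 2005). Within this model, rehearsal of several strong static patterns requires depression at some lags where presynaptic activity leads.

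The idea of storing memories in complex eigenvalues is due to Susman et al. (2019). In their simulations, such memories resisted activity-dependent homeostasis but were erased by linear weight decay. Theorem 6 shows that noise-driven STDP can offset this decay. Theorem 5(a) has a simple counterpart for instantaneous anti-Hebbian rules, whose updates are symmetric (Kozachkov and Slotine, 2022). For STDP, the update is not symmetric, and its effect on asymmetry has to be estimated.

Our results concern equation (2). They do not cover bounded or sign-constrained weights, with which Hebbian STDP can reinforce assemblies in spiking networks (Ocker and Doiron, 2019). The Hebbian bounds apply to equilibria, and do not exclude information being carried by weights that never settle. Finally, a stable equilibrium records the span of the patterns that share a level, together with any rotation within it. Nothing in (2) opposes slow drift of this span under synaptic noise.

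## Conclusion

In a linear network with isotropic white noise and linear synaptic decay, averaged STDP has only normal equilibria, and their stability is determined by pairs of eigenvalues. Hebbian windows with monotone depression stabilize at most one static pattern. Many memories can be maintained if the timing is reversed, if the patterns are weak and depression is suitably delayed, or if the memories oscillate.

## Materials and methods

**Description of the model.** Equation numbers attributed to Wei and Koulakov (2012) refer to the arXiv version. Their equation (13) for small fluctuations is

$$\tau\,\frac{d\,\delta u}{dt'}=-(I-gW)\,\delta u+\xi(t'),$$

where $t'$ is physical time and $\xi$ is isotropic white noise of intensity $\xi^2$. The stationary correlation $\langle\delta u(t'+\tau s)\,\delta u(t')^T\rangle$ equals $(\xi^2/\tau)C(s)$. Rate fluctuations are $g\,\delta u$. Inserting them into the plasticity rule with learning rate $\gamma$ gives (2), where $K_\pm(s)$ is $\gamma g^3\xi^2$ times the physical window at a lead or lag of $\tau s$. In their notation, Hebbian timing gives

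$$a=2g\tau A_+',\qquad b=-2g\tau A_-',\qquad \alpha=\tau/\tau_+,\qquad \beta=\tau/\tau_-.$$

With $\lambda=1-gc_a$, their equation (19) becomes $\dot\lambda=-h(\lambda)/2\lambda$.

Their network also contains one active pattern. Within their linear approximation, the matrices that do not couple this pattern to its orthogonal complement form an invariant set. Equation (2) holds on the complement, with $n=N-1$. Our instabilities are therefore instabilities of that larger system too. Our stability statements refer to (2) itself.

We use two standard facts about smooth vector fields. First, the initial conditions that converge to unstable equilibria have measure zero, even if the equilibria are not isolated. This follows from the center-stable manifold theorem and a countable covering (Shub, 1987, Theorem III.7; Panageas and Piliouras, 2017). Second, suppose that a manifold of equilibria has tangent space equal to the kernel of the Jacobian, that zero is semisimple, and that all other eigenvalues have negative real part. Then nearby solutions converge exponentially to a nearby point of the manifold (Prüss et al., 2009, Theorem 2.1).

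**Equilibria (proof of Theorem 1).** Let $\mathcal L(Y)=LY+YL^T$. This operator is invertible for $L\in\mathcal D$. Since $\Phi=k_+(L)\Sigma+\Sigma k_-(L^T)$ and $\mathcal L(\Sigma)=I$, we have $\mathcal L(\Phi)=k_+(L)+k_-(L^T)$. Applying $\mathcal L$ to (2) therefore eliminates $\Sigma$:

$$L\dot L+\dot LL^T=F(L)+G(L^T)-LL^T. \tag{11}$$

Put $B=LL^T-L^TL$. By cyclicity of the trace, $\operatorname{tr}(BY)=0$ whenever $Y$ commutes with $L$ or with $L^T$. This applies to both $F(L)$ and $G(L^T)$. Also, $\operatorname{tr}(BLL^T)=\frac12\|B\|^2$. Multiplying (11) by $B$ and taking the trace gives

$$\tfrac12\|B\|^2=-\operatorname{tr}\left[B(L\dot L+\dot LL^T)\right]\le2\|B\|\,\|L\|_{\rm op}\|\dot L\|.$$

This proves (4), so every equilibrium is normal. For normal $L$, the right side of (11) is diagonal in a unitary eigenbasis. It vanishes exactly when each eigenvalue satisfies

$$F(z)+G(\bar z)=z\bar z, \tag{12}$$

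which is (5). ∎

**The Jacobian (proof of Theorem 2).** Let $J$ be the Jacobian at an equilibrium, extended linearly to complex matrices. Differentiating (11) at $\dot L=0$ gives

$$\mathcal L(JY)=DF(L)[Y]+\left(DG(L)[Y]\right)^T-YL^T-LY^T.$$

By normality, there is a basis with $Lv_j=z_jv_j$ and $L^Tv_j=\bar z_jv_j$. The matrices $e_{jl}=v_jv_l^T$ form a basis and satisfy

$$Le_{jl}=z_je_{jl},\qquad e_{jl}L=\bar z_le_{jl},\qquad e_{jl}L^T=z_le_{jl},\qquad e_{jl}^T=e_{lj}.$$

Cauchy's formula gives $DF(L)[e_{jl}]=F[z_j,\bar z_l]\,e_{jl}$, and likewise for $G$. Hence

$$(z_j+z_l)\,Je_{jl}=\left(F[z_j,\bar z_l]-z_l\right)e_{jl}+\left(G[z_j,\bar z_l]-z_l\right)e_{lj}. \tag{13}$$

Thus $J$ splits into one block for each $j$ and one for each pair $j<l$.

For a single index with $z_j=z$, the eigenvalue is $(F[z,\bar z]+G[z,\bar z]-2z)/2z$. If $z$ is real, this is $\sigma(z)$, because $F+G-z^2=-h$. Otherwise, the imaginary part of (12) gives $G[z,\bar z]=F[z,\bar z]$, which is real, and the eigenvalue is $\rho(z,z)$. This proves (i).

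Since $F[z_l,\bar z_j]$ is the conjugate of $F[z_j,\bar z_l]$, the block of a pair has trace $\rho(z_j,z_l)$. Equation (2) is equivariant under orthogonal conjugation, so $J$ annihilates $\Omega L-L\Omega$ for every antisymmetric $\Omega$. For $\Omega=e_{jl}-e_{lj}$, this matrix is

$$(\bar z_l-z_j)\,e_{jl}-(\bar z_j-z_l)\,e_{lj}.$$

It is nonzero exactly when $z_l\ne\bar z_j$, and in that case the block has eigenvalues $0$ and $\rho(z_j,z_l)$. These null vectors span the complexified tangent space to the set of rotated copies of $L$. The second standard fact above therefore applies to every stable equilibrium.

For real arguments, (8) can be written as

$$\eta(\lambda,\mu)=\frac{(F-G)[\lambda,\mu]}{\lambda+\mu}.$$

For distinct roots of $h$, we have $(F+G)[\lambda,\mu]=\lambda+\mu$, so $\rho(\lambda,\mu)=\eta(\lambda,\mu)$. This completes (ii).

If $z_l=\bar z_j$, the determinant of (13) is (9). If the common value $\lambda$ is real, then $e_{jl}+e_{lj}$ and $e_{jl}-e_{lj}$ are eigenvectors, with eigenvalues $\sigma(\lambda)$ and $\eta(\lambda,\lambda)$. This proves (iii). ∎

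We record two consequences. The fraction in (8) is

$$w_s(\lambda,\mu)=s\int_0^1e^{-s(\theta\lambda+(1-\theta)\mu)}d\theta,$$

which is positive and decreasing in both arguments. Therefore, **for a Hebbian window, $\eta$ is nonincreasing in both arguments**. Also, (7) gives

$$\rho(\lambda,\mu)=\frac{2}{\lambda+\mu}\left(1+\int_0^\infty K_+(s)\,w_s(\lambda,\mu)\,ds\right)-3. \tag{14}$$

If $K_+\ge0$ and $\sigma(\lambda)\le0$, then $\eta(\lambda,\lambda)=\rho(\lambda,\lambda)-\sigma(\lambda)\ge1/\lambda-3$. This is the rate quoted after Theorem 3.

**The one-pattern limit (proof of Theorem 3).** There is nothing to prove with fewer than two real eigenvalues. Otherwise, list them with multiplicity as $\lambda_1\le\lambda_2\le\cdots$, and put $\lambda=\lambda_2$. By Theorem 2, both $\sigma(\lambda)$ and $\eta(\lambda_1,\lambda)$ are eigenvalues of $J$, so both are nonpositive. Hence $h'(\lambda)\ge0$ and, by monotonicity, $\eta(\lambda,\lambda)\le0$.

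Define the nonincreasing function

$$m(\mu)=\int_0^\infty s\,|K_-(s)|\,e^{-\mu s}ds.$$

Since $K_+\ge0$, the inequality $\eta(\lambda,\lambda)\le0$ implies

$$m(\lambda)\le2\lambda. \tag{15}$$

The nonincreasing function $|K_-|$ is a positive superposition of indicators of intervals $(0,r)$. For each such interval,

$$\int_0^r(2s-\mu s^2)e^{-\mu s}ds=r^2e^{-\mu r}\ge0.$$

It follows that

$$\int_0^\infty s^2|K_-(s)|e^{-\mu s}ds\le\frac{2m(\mu)}{\mu}. \tag{16}$$

For $\mu>\lambda$, we combine $k_+''\ge0$ with (15) and (16):

$$h''(\mu)\ge4-\frac{2m(\mu)}\mu\ge4-\frac{4\lambda}\mu>0.$$

Since $h(\lambda)=0$ and $h'(\lambda)\ge0$, the function $h$ is positive on $(\lambda,\infty)$. Thus $\lambda_2$ is the largest root, and all subsequent real eigenvalues equal it. The statement about initial weights follows from the first standard fact above.

For sharpness, note that the window (3) has

$$h(\lambda)=\frac a{\lambda+\alpha}-\frac b{\lambda+\beta}-2\lambda(1-\lambda),$$

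$$\eta(\lambda,\mu)=-1+\frac1{\lambda+\mu}\left[\frac a{(\lambda+\alpha)(\mu+\alpha)}+\frac b{(\lambda+\beta)(\mu+\beta)}\right]. \tag{17}$$

Put $q=\frac25(1-\varepsilon)$ and choose

$$\alpha=6\varepsilon,\qquad\beta=\varepsilon,\qquad a=7q\varepsilon(1+5\varepsilon),\qquad b=2q\varepsilon.$$

Substitution gives $h(\varepsilon)=h(1-\varepsilon)=0$ and

$$h'(\varepsilon)=\frac{(1-2\varepsilon)(1-15\varepsilon)}{7\varepsilon}>0,\qquad h'(1-\varepsilon)>2-4\varepsilon-7q\varepsilon>0,$$

$$\eta(1-\varepsilon,1-\varepsilon)\le\eta(\varepsilon,1-\varepsilon)=2q-1<0.$$

By Theorem 2, a symmetric matrix with one eigenvalue $\varepsilon$ and all others $1-\varepsilon$ is stable. The convexity argument above, applied at $1-\varepsilon$, shows that this is the background level. ∎

**The limit on gain (proof of Theorem 4).** The block of two real modes has trace $\rho(\lambda,\mu)$, which must be nonpositive. By (14), $\lambda+\mu\ge2/3$, so the two gains sum to at most $4/3$.

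For the converse, fix $\lambda\in(1/3,1/2)$ and choose $d$ with $2-4\lambda<d<2\lambda$. For large $T$, take

$$K_+(s)=c_TTe^{-Ts},\qquad K_-(s)=-\frac dT(1+\lambda)\,e^{\lambda T}e^{-(s-T)}\,\mathbf 1_{s>T},$$

with $c_T=(1+\lambda/T)\,[2\lambda(1-\lambda)+d/T]$. Then

$$k_+(z)=\frac{c_TT}{T+z},\qquad k_-(z)=-\frac dT\,\frac{1+\lambda}{1+z}\,e^{-T(z-\lambda)},$$

and $h(\lambda)=0$. As $T\to\infty$,

$$h'(\lambda)\to d-2+4\lambda>0,\qquad\eta(\lambda,\lambda)\to-1+\frac d{2\lambda}<0.$$

Near $z=1-\lambda$, the function $h$ converges in $C^1$ to $2\lambda(1-\lambda)-2z(1-z)$. This limit vanishes at $1-\lambda$ with slope $2-4\lambda>0$. For large $T$, there is therefore a root $\mu>\lambda$ with $h'(\mu)>0$. By monotonicity, $\eta(\lambda,\mu)$ and $\eta(\mu,\mu)$ are also negative. Theorem 2 gives stability for all multiplicities. ∎

**Reversed windows (proof of Theorem 5).** Write $L=S+A$, with $S$ symmetric and $A$ antisymmetric. Equation (2) gives

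$$\frac12\frac d{dt}\|A\|^2=-\|A\|^2+\int_0^\infty\left[K_+(s)-K_-(s)\right]\operatorname{tr}\left(AC(s)\right)ds. \tag{18}$$

Kozloski and Cecchi (2010, Appendix A) considered a trace of this kind for their window. To control it for all reversed windows, we pass to frequencies.

Let $R=(L+i\omega)^{-1}$. By (1), $RR^*=R\Sigma+\Sigma R^*$, and Fourier inversion gives

$$C(s)=\frac1{2\pi}\int_{-\infty}^\infty e^{i\omega s}RR^*\,d\omega.$$

Multiply the identity $R^{-1}-(R^*)^{-1}=2A+2i\omega$ by $R^*$ on the left and by $R$ on the right. Taking the trace gives

$$\operatorname{tr}(ARR^*)=-i\psi(\omega),\qquad\psi(\omega)=\omega\|R\|^2+\operatorname{Im}\operatorname{tr}R.$$

The function $\psi$ is odd. It is integrable because $|\psi|\le\|A\|_{\rm op}\|R\|^2$.

Write $z_j=x_j+iy_j$. Schur's inequality states that $\|R\|^2\ge\sum_j|z_j+i\omega|^{-2}$. For $\omega>0$, it yields

$$\psi(\omega)\ge-\sum_j\frac{y_j}{x_j^2+(y_j+\omega)^2}=\sum_{y_j>0}y_j\left[\frac1{x_j^2+(\omega-y_j)^2}-\frac1{x_j^2+(\omega+y_j)^2}\right]\ge0.$$

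The integral in (18) equals

$$-\frac1\pi\int_0^\infty\psi(\omega)\left[\int_0^\infty\left(K_-(s)-K_+(s)\right)\sin\omega s\,ds\right]d\omega.$$

The inner integral is nonnegative, because $K_--K_+$ is a positive superposition of indicators of intervals $(0,r)$ and $\int_0^r\sin\omega s\,ds\ge0$. Hence the integral in (18) is nonpositive, which proves (a).

For (b), equation (1) gives $\operatorname{tr}(SC(s))=\frac12\operatorname{tr}e^{-sL}$, whose modulus is at most $n/2$. Consequently,

$$\frac12\frac d{dt}\|S\|^2\le\sqrt n\,\|S\|-\|S\|^2+\frac n2\int_0^\infty\left(|K_+|+|K_-|\right)ds.$$

Thus $L$ is bounded. Under the hypothesis of (b), it stays in a compact subset of $\mathcal D$ and exists for all time. Since $A=O(e^{-t})$, the matrix $S$ eventually stays in a compact set of positive definite matrices, and

$$\dot S=X(S)+O(e^{-t}),\qquad X(S)=-\tfrac12S^{-1}h(S).$$

If $U'(\lambda)=h(\lambda)/2\lambda$, then

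$$\frac d{dt}\operatorname{tr}U(S)=-\|X(S)\|^2+O(e^{-t}).$$

Hence $\|X(S(t))\|^2$ is integrable. It is also uniformly continuous, so it tends to zero. The function $h$ is analytic and not identically zero, so it has finitely many roots in each compact subinterval of $(0,\infty)$. By continuity, each ordered eigenvalue of $S$ converges to one of these roots.

For large $t$, the spectral projector onto the eigenvalues near a given limiting root is a smooth function of $S$ with bounded derivative. Its derivative in the direction $X(S)$ vanishes, because $X(S)$ is a function of $S$. Its time derivative is therefore $O(e^{-t})$, and the projector converges. It follows that $L$ converges to a symmetric matrix whose eigenvalues are roots of $h$. This proves (b).

Finally, (a) shows that all equilibria are symmetric, and (8) gives $\eta\le-1$. By Theorem 2, stability is then equivalent to $\sigma<0$ at each eigenvalue, which proves (c). ∎

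**Rotating memories (proof of Theorem 6).** For the window (3) and $z=x+iy$ with $y\ne0$, put $P=a/|z+\alpha|^2$ and $Q=b/|z+\beta|^2$. The imaginary and real parts of (5) are

$$P+Q=2x,\qquad P(x+\alpha)-Q(x+\beta)=2x(1-x). \tag{19}$$

The block of the pair $(z,\bar z)$ has trace

$$\rho(z,\bar z)=\frac1x\left(1+\operatorname{Re}\frac a{(z+\alpha)^2}\right)-3\ge\frac{1-P}x-3>\frac1x-5.$$

This trace must be nonpositive, so $x>1/5$. Together with Theorem 4, this proves (a).

For (b), the matrix $L$ is normal, and its eigenvalues lie in $\{1,z,\bar z\}$, where $z=\frac35+iy$ and $y^2=\frac{56}{25}$. We have $h(1)=0$. Also, $P=Q=\frac35$, so (19) holds and $L$ is an equilibrium. Direct evaluation gives

$$F'(z)-\bar z=-\tfrac{19}{25}-\tfrac75iy,\qquad G'(z)-\bar z=\tfrac{11}{15}+\tfrac43iy,$$

$$F[z,\bar z]=\tfrac25,\qquad\operatorname{Re}F[z,1]=-\tfrac3{25}.$$

Up to conjugation, the following table covers every block in Theorem 2.

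| Modes | Exact values |
|---|---|
| $1$, or $(1,1)$ | $\sigma(1)=-31/25$ and $\eta(1,1)=-1/25$ |
| $z$, or $(z,z)$ | $\operatorname{Re}\rho(z,z)=-59/65$ |
| $(z,1)$ | $\operatorname{Re}\rho(z,1)=-27/25$ |
| $(z,\bar z)$ | trace $-19/15$ and determinant $14/45$ |

All eigenvalues other than the rotational zeros have negative real part. ∎

**The numerical illustration.** With times in milliseconds and $g=1$, the parameters of Wei and Koulakov give $a=0.2$, $b=0.12$, $\alpha=0.1$ and $\beta=0.05$. The function $h$ changes sign in each of the intervals $(0.034,0.035)$, $(0.11,0.12)$ and $(0.96,0.97)$. Its numerator is a quartic with positive leading coefficient and negative constant term, so the fourth root is negative. The middle root has $h'<0$. For the outer roots $\lambda\approx0.0344$ and $\lambda_0\approx0.964$, equation (17) gives

$$\eta(\lambda,\lambda)\approx404,\qquad\eta(\lambda,\lambda_0)\approx1.8,\qquad\eta(\lambda_0,\lambda_0)\approx-0.85.$$

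It remains to exclude nonreal roots. Solving (19) gives

$$P=\frac{2x(1+\beta)}{2x+\alpha+\beta},\qquad Q=\frac{2x(2x+\alpha-1)}{2x+\alpha+\beta},$$

so $r=2x+\alpha-1$ must be positive. The identity $a/P-b/Q=(\alpha-\beta)(2x+\alpha+\beta)$ then becomes

$$\frac{0.2}{1.05}=\frac{0.12}r+0.05\,r+0.045.$$

The left side is below $0.191$. By the inequality of arithmetic and geometric means, the right side exceeds $0.199$. There is therefore no nonreal root. By Theorems 1–3, for $n\ge2$, every equilibrium other than $\lambda_0I$ is unstable.
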